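# Source-channel separation for two-way interactive communication with feedback and arbitrary sources: a factor of two

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two users who describe their sources to each other over two independent discrete memoryless channels, one in each direction. For i.i.d. sources and long blocks, the channels can be replaced by as many noiseless bits as their total capacity. This remains so with feedback, that is, when each sender sees the output of its channel.

It is proved that, with feedback, the statement fails for arbitrary sources and block distortion measures. Over binary symmetric channels of capacity $C$, a noiseless code for $m\ge1$ independent blocks can need $2-14mC$ times the capacity used by a joint code.

Two upper bounds are also proved, for expected length and with common randomness. An absolute constant factor suffices for every pair of discrete memoryless channels. For binary symmetric channels and $m\ge 2$, the factor $2+O(\log m/\sqrt m)$ suffices. For these channels, the worst-case factor thus tends to exactly $2$ as $m\to\infty$ and $mC\to0$.

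## I. Introduction

Agarwal [1] proved that separation is optimal for the lossy exchange of dependent i.i.d. sources over two independent discrete memoryless channels (DMCs), and asked about sources that are not i.i.d. The proof regards the channel outputs as a transcript known to both users, and compresses many independent copies of this transcript together. An arbitrary source supplies only one copy. We ask what is lost when the number $m$ of copies is one, or is otherwise limited.

Section II formulates the problem and states the results. Section III constructs a source. Section IV shows that, over very noisy binary symmetric channels (BSCs) with feedback, every separation architecture for this source loses a factor of nearly two. Section V bounds the number of noiseless bits from above and shows that two is the right constant when $1\ll m\ll 1/C$. The lower bound uses feedback, which the codes of [1] do not have, and a distortion measure that is not additive within a block. The upper bounds hold with or without feedback.

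The literature on separation includes the following. Two-way lossy source coding was characterized by Kaspi [2]. Separation for i.i.d. sources was proved for two-way systems by Maor and Merhav [3], and for networks of independent DMCs by Jalali and Effros [4]. Coupled channels are studied in [5]. In one-way communication, the reverse Shannon theorem [6], [7] replaces a DMC by noiseless bits at capacity, whatever the source and the distortion measure. The loss found here is therefore caused by interaction.

Within interactive communication, the closest work is that of Braverman and Mao [8]. They ask whether interaction over a noisy channel can be simulated by a number of noiseless bits proportional to its capacity. They prove this for the BSC with feedback, with a large constant. We extend their theorem to all DMCs with a single constant, and show that their constant cannot be brought below two. General protocol compression [9], [10] does not give our upper bound, since no bound linear in external information holds for all protocols [11]. The results of [12], [13] concern the opposite task of running a noiseless protocol over a noisy channel.

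## II. The mathematical formulation of the problem for arbitrary sources

Information is measured in bits, and constants in $O(\cdot)$ are absolute unless stated otherwise.

User $k$ observes $X_k$, for $k=1,2$. The pair $(X_1,X_2)$ has an arbitrary distribution on a finite set and represents a whole source block. The other user produces $\hat X_k$, with distortion $Ed_k(X_k,\hat X_k)$, where $d_k$ takes values in $[0,1]$. User $k$ transmits over a DMC $\mathcal C_k$ of capacity $C_k>0$. The channels are independent of each other and of the sources.

A *code* is staggered, as in [1]: each time slot belongs to one user, according to a schedule fixed in advance. The owner of a slot computes its channel input from its source and all earlier outputs of both channels. Codes without feedback are a special case. If $\mathcal C_k$ is used $n_k$ times, the *cost* of the code is
$$B=n_1C_1+n_2C_2 .$$

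In a *bit code*, the users share randomness $\Omega$, independent of the sources, and exchange noiseless bits. Who speaks next, and when to stop, are determined by $\Omega$ and the bits sent so far. The *length* of a bit code is the expected number of bits sent.

The separation architecture of [1] delivers $zC_k$ bits reliably in a burst of $z$ uses of $\mathcal C_k$. Its source code is thus a bit code of length $B$, and lower bounds for bit codes apply to it. Our upper bounds are statements about bit codes only.

Call $\gamma$ *sufficient for $m$ blocks* if the following holds. For every sequence of sources, distortion measures and codes with $B\to\infty$, there are bit codes for $m$ independent copies of the source such that:

- the length is at most $(\gamma+o(1))mB$;
- the distortions, averaged over the copies, exceed those of the codes by at most $o(1)$.

Let $\Gamma_m$ be the infimum of the sufficient $\gamma$. It depends only on $m$ and the channels.

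**Theorem 1.** Let both channels be BSCs with crossover probability $(1-\epsilon)/2$, where $0<\epsilon<1$, and capacity $C$. Then, for every $m\ge1$,
$$\Gamma_m(1+3mC\,\Gamma_m)\ge\frac{\epsilon^2}{C\ln2}.\tag{1}$$
In particular $\Gamma_m\ge2-14mC$, and $\Gamma_1>1$ for every crossover probability in $[1/4,1/2)$.

A bit code *simulates* a code if, for every $(x_1,x_2)$, both users obtain the same sequence and it has exactly the distribution of the channel outputs. They can then apply the original decoders.

**Theorem 2.** There is an absolute constant $A$ such that, for every pair of DMCs, every code of cost $B$ can be simulated with at most $A(B+1)$ bits in expectation, for every $(x_1,x_2)$. Hence $\Gamma_m\le A$ for all $m\geq 1$.

**Theorem 3.** Let $\mathcal C_2$ be a BSC with crossover probability in $(0,1/2)$, and let $\mathcal C_1$ be any DMC. For $m\ge2$, any $m$ independent runs of a code of cost $B\ge1$ can be simulated with at most
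$$\bigl(2+O(\log m/\sqrt m)\bigr)mB$$
bits in expectation. Hence $\Gamma_m\le2+O(\log m/\sqrt m)$.

Three standard facts will be used. First, the capacity $\psi(s)$ of the BSC with crossover probability $(1-s)/2$ satisfies $\psi(s)\ln2=\sum_{j\ge1}s^{2j}/(2j(2j-1))$. Therefore
$$s^2/2\le\psi(s)\ln2\le s^2/2+s^4/4,\qquad |s|\le1.\tag{2}$$

Second, the capacity-achieving output distribution of $\mathcal C_k$ has the following property [14, Theorem 4.5.1]: for every input, the divergence of the output distribution from it is at most $C_k$. Write $Q_t$ for this distribution for the channel used in slot $t$, and $Q$ for the product of the $Q_t$ over the slots under discussion.

Third is the *sampling lemma* of [7]. Suppose both users know a distribution $Q$ and one of them knows $P$. Using common randomness, that user can send a prefix-free message after which both hold the same sample from $P$. The expected length is at most $D(P\|Q)+2\log(D(P\|Q)+1)+O(1)$. For every $\eta\in(0,1/2]$, this is at most
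$$(1+\eta)D(P\|Q)+O(\log(1/\eta)).\tag{3}$$

Apply (3) to each maximal string of slots with the same owner, for all $m$ runs at once. There are at most $2n_2+1$ such strings. By the chain rule, this simulates the $m$ runs with length at most
$$(1+\eta)mB+O\bigl((n_2+1)\log(1/\eta)\bigr).\tag{4}$$
Thus $\Gamma_m\le1+o(1)$ as $mC_2\to\infty$. This is the channel simulation argument for the i.i.d. theorem, as in [4], and it shows that feedback alone does not disturb that theorem.

## III. Tree source

The source is a noisy form of pointer jumping, a standard test problem for compression [15]. Authentication tags, in the spirit of [16], turn it into a source reproduction problem.

Let $N$ be even. Consider the binary tree whose nodes are the strings in $\{\pm1\}^t$, $0\le t\le N$. Every node $v$ carries an independent uniform sign $\xi_v$. User 1 owns the nodes of even depth, which include the leaves, and $a$ denotes the table of their signs. User 2 owns the nodes of odd depth, and $b$ denotes the table of their signs. The *score* of a leaf $\tau$ is
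$$S(a,b,\tau)=\sum_{t=1}^N\tau_t\,\xi_{(\tau_1,\dots,\tau_{t-1})}.$$

Let $K$ be an independent, uniformly random function from the set of possible tables $b$ to $\{0,1\}^{N^2}$. The sources are
$$X_1=(a,K),\qquad X_2=(b,K(b)).$$
A reproduction of $X_1$ is a tuple $(\hat b,\hat k,\tau,\hat s)$. Set $d_1=0$ if
$$\hat k=K(\hat b),\qquad \hat s=\xi_\tau,\qquad S(a,\hat b,\tau)\ge\epsilon N-N^{2/3},\tag{5}$$
and set $d_1=1$ otherwise. This depends only on $X_1$ and its reproduction. Set $d_2\equiv0$.

In words, User 2 must name a leaf of high score. The first condition forces it to report its own table truthfully. The second forces the leaf to be essentially known to both users.

A joint code is immediate. The users start at the root. In slot $t$, the owner of the current node sends the sign of that node uncoded. Both users see the output $\tau_t$ and move to the corresponding child. After $N$ slots, User 1 repeats $\xi_\tau$ for $\lceil\sqrt N\rceil$ slots, and User 2 obtains $\hat s$ by majority. User 2 then outputs $(b,K(b),\tau,\hat s)$.

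The terms of the score are independent signs of mean $\epsilon$. By Hoeffding's inequality, the distortion tends to $0$ as $N\to\infty$. The cost is $B=(1+o(1))NC$.

## IV. Failure of source-channel separation

This section proves Theorem 1. Fix $\epsilon$, $m$ and a sufficient $\gamma$, and let $N\to\infty$. Implied constants in this section may depend on these fixed quantities. There are bit codes for $m$ copies of the tree source with distortion $o(1)$ and length
$$\ell\le(\gamma+o(1))mNC.$$

Let $\Pi$ be the string of bits exchanged. Let $G$ consist of $\Omega$ and the $m$ functions $K$. Given $G$, the bit code is deterministic and the data of the two users are independent. The inputs consistent with any prefix of $\Pi$ form a product set. Hence the data remain independent given $G$ and that prefix.

Let $\xi$ be the vector of all signs in the $m$ trees, and put $\bar\xi=E[\xi\mid G,\Pi]$. Given $G$, the possible values of $\Pi$ are prefix-free, so $H(\Pi\mid G)\le\ell$. Subadditivity of entropy gives $\sum_vE\psi(\bar\xi_v)\le I(\xi;\Pi\mid G)\le\ell$. By (2),
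$$E\|\bar\xi\|^2\le2\ell\ln2.\tag{6}$$

*To prove:* If $G$ is revealed to both users, the bit code can be extended to have length $\ell'\le\ell+O(\log N)$, so that $G$ and the extended string determine one leaf in each tree. The total score $\Sigma$ of these leaves satisfies
$$E\Sigma\ge(\epsilon-o(1))mN.\tag{7}$$

*Proof:* Consider one copy. By Markov's inequality, $\Pi$ has at most $N^{3/2}$ bits with probability $1-o(1)$. Given $\Omega$ and all the data of User 2, strings of this length lead to at most $2^{N^{3/2}+1}$ reproductions. Each one with $\hat b\ne b$ satisfies $\hat k=K(\hat b)$ with probability $2^{-N^2}$. By the union bound, with probability $1-o(1)$, (5) holds and $\hat b=b$.

Call a leaf $v$ *exposed* if $|\bar\xi_v|\ge1/2$. The list of exposed leaves is determined by $(G,\Pi)$. By (6), its expected size is at most $6\ell$. Given $(G,\Pi)$, the reproduction is independent of the leaf signs. So if the reproduced leaf is not exposed, then $\hat s\ne\xi_\tau$ with conditional probability at least $1/4$. Since the distortion is $o(1)$, the reproduced leaf is exposed with probability $1-o(1)$.

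For each copy, let User 2 append the position of its leaf in the list, or a null symbol which stands for a fixed leaf. By concavity of the logarithm, this takes $O(\log N)$ bits in expectation. Each leaf so determined has score at least $\epsilon N-N^{2/3}$ with probability $1-o(1)$, and always has score at least $-N$. This gives (7). ∎

From now on $\Pi$ and $\bar\xi$ refer to the extended string, so that (6) holds with $\ell'$.

For a leaf $\tau$, define a vector $\chi(\tau)$ indexed by the nodes of its tree. Its entry at $(\tau_1,\dots,\tau_{t-1})$ is $\tau_t$, for $1\le t\le N$, and its other entries are zero. Thus $\|\chi(\tau)\|^2=N$, and the score is the inner product of $\chi(\tau)$ with the signs. Let $P_k$ be the coordinate projection onto the nodes of User $k$, and put
$$J(z)=\|P_1z\|^2-\|P_2z\|^2 .$$
The next inequality says that knowledge of a path is always divided almost equally between the nodes of the two users.

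*To prove:* For every distribution of a leaf $\tau$ in one tree,
$$-1\le J(E\chi(\tau))\le2.\tag{8}$$

*Proof:* Let $\pi(v)$ be the probability that the path passes through $v$, and let $e_t=\sum_{|v|=t}\pi(v)^2$. Then $1=e_0\ge e_1\ge\dots\ge e_N\ge0$. The entry of $E\chi(\tau)$ at an inner node $v$ is $\pi(v,+1)-\pi(v,-1)$. The squares of the entries at depth $t<N$ therefore sum to $2e_{t+1}-e_t$. Hence
$$J(E\chi(\tau))=2(e_1-e_2+\dots-e_N)-(e_0-e_1+\dots-e_{N-1}).$$
By monotonicity, both alternating sums lie in $[0,1]$. ∎

*To prove:*
$$E\Sigma\le\sqrt{m\,\ell'\,(N+3\ell')\ln2}.\tag{9}$$

*Proof:* It suffices to prove (9) for each value of $G$, with $\ell'$ replaced by the conditional expected length. The general case then follows by the Cauchy–Schwarz inequality. So fix $G$. The bit code now has bounded depth, because the sources are finite, and (6) holds for this value of $G$.

Let $\chi$ be the concatenation of the vectors of the $m$ chosen leaves, so that $\Sigma=\langle\chi,\xi\rangle$. Let $p_i$ be the conditional expectation of $\chi$ given the first $i$ bits, and put $\Delta_i=p_i-p_{i-1}$. The martingale $p_i$ ends at $\chi$. Let $k(i)$ be the sender of bit $i$, which is determined by the earlier bits. Define
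$$w=\sum_iP_{k(i)}\Delta_i .$$

Given the first $i-1$ bits, $\Delta_i$ has mean zero and is a function of bit $i$. That bit is independent of the listener's signs. Hence the listener's coordinates contribute nothing to $E\langle\Delta_i,\xi\rangle$. Also $E\langle p_0,\xi\rangle=0$. Since $w$ is a function of $\Pi$,
$$E\Sigma=E\langle w,\xi\rangle=E\langle w,\bar\xi\rangle.\tag{10}$$

The terms of $w$ are martingale differences, so
$$E\|w\|^2=\sum_iE\|P_{k(i)}\Delta_i\|^2=\frac12\sum_iE\|\Delta_i\|^2+\frac12\sum_iE\bigl[(-1)^{k(i)+1}J(\Delta_i)\bigr].$$
The first sum on the right is at most $E\|\chi\|^2=mN$.

For the second sum, note that $J$ is a quadratic form. Given the first $i-1$ bits, $J(\Delta_i)$ therefore has the same mean as $J(p_i)-J(p_{i-1})$. By (8), applied to each tree, this mean is at most $3m$ in absolute value. It is zero once the bit code has stopped. The second sum is thus at most $3m\ell'$, and
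$$E\|w\|^2\le m(N+3\ell')/2.$$
Applying the Cauchy–Schwarz inequality and (6) to (10) gives (9). ∎

Combine (7) and (9) with $\ell'\le(\gamma+o(1))mNC$. In the limit,
$$\epsilon^2\le\gamma C(1+3\gamma mC)\ln2,$$
which proves (1).

By (2), the right side of (1) is at least $2-\epsilon^2\ge2-2C$. If $\Gamma_m\le2$, it follows that $\Gamma_m\ge2-2C-12mC\ge2-14mC$. If $\Gamma_1\le1$, it follows that $C\ge1/5$. But a crossover probability in $[1/4,1/2)$ gives $C<0.19$. Theorem 1 is proved.

## V. Replacing the channels by noiseless bits

### A. Every pair of channels

As in [8], the simulation is recursive: on a rare event it calls itself on a less noisy problem. Their reduction uses the binomial law of the number of channel errors. Here that step is replaced by a decomposition which is valid for every channel.

A *strategy* of a user assigns a probability density $L$ with respect to $Q_t$ to each slot $t$ that the user owns and each history of outputs. Only that user needs to know it. Its *likelihood* $f$ is the product of these densities along the output sequence, and $f_t$ is the product up to slot $t$. If $f$ and $g$ are likelihoods of Users 1 and 2, then $fQ$, $gQ$ and $fgQ$ are all probability distributions.

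Let $\omega(s)=|s|\ln(1+|s|)$. A strategy has *budgets* $c_t>0$ if $E_{Q_t}\omega(L-1)\le c_t$ for every owned slot and every history. For $s\ge-1$,
$$\omega(s)/2\le(1+s)\ln(1+s)-s\le2\omega(s).\tag{11}$$
For $s\ge0$ this follows from $2s/(2+s)\le\ln(1+s)\le s$. For $s\le0$ the middle term lies between $s^2/2$ and $s^2$, while $s^2\ln 2\le\omega(s)\le s^2$.

By (11), a code and a source pair define two strategies with budget $2C_k$ in each slot of User $k$. Their output distribution is $fgQ$. Conversely, (11) and the chain rule give $D(fQ\|Q)\le3\sum_tc_t$ for any strategy with budgets $c_t$.

*To prove:* Let $0<\kappa\le1/2$, and let a strategy have likelihood $f$ and total budget at most $\kappa/10$. Then
$$f=(1-\kappa)f'+\kappa f'',\tag{12}$$
where $f'$ and $f''$ are likelihoods of strategies of the same user, $f'\le3/\kappa$, and the strategy for $f''$ has budgets $400c_t/\kappa$.

*Proof:* Put $\theta_0=\kappa/2$ and
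$$\theta_t=\frac{\theta_0f_t}{1-\theta_0+\theta_0f_t}.$$
In an owned slot $t$ with density $L$, write $\theta=\theta_{t-1}$ and $s=L-1$. Define
$$z=E_{Q_t}\frac{L}{1+\theta s},\qquad L'=\frac{L}{z(1+\theta s)}.$$
Since $E_{Q_t}s=0$,
$$0\le1-z=E_{Q_t}\frac{\theta(1-\theta)s^2}{1+\theta s}\le E_{Q_t}\min(s^2,|s|)\le2c_t.$$
Hence the product $Z_t$ of the numbers $z$ up to slot $t$ is at least $1-\kappa/4$. The product of the densities $L'$ telescopes to
$$f'_t=\frac{f_t}{Z_t(1-\theta_0+\theta_0f_t)}\le\frac1{Z_t\theta_0}\le\frac3\kappa.$$

Next, $f_t-(1-\kappa)f'_t=\rho_tf_t$, where
$$1-\rho_t=\frac{(1-\kappa)(1-\theta_t)}{Z_t(1-\theta_0)}\le(1-\kappa/4)(1-\theta_t).$$
Thus $\rho_0=\kappa$ and $\rho_t\ge\max(\theta_t,\kappa/4)$. With $\rho=\rho_{t-1}$, define
$$L''=\frac{\rho_t}{\rho}L=L+\frac{1-\rho}{\rho}(L-L').$$
The first expression shows that $L''\ge0$, and the second that its mean is $1$. The product of these densities is $\rho_tf_t/\kappa$, which proves (12).

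It remains to bound the budgets of $L''$. We have
$$L-L'=\theta_ts-(1-z)L',\qquad \theta_t=\theta zL',\qquad zL'\le\max(1,L)\le1+|s|.$$
Put $M=\min(1+|s|,4/\kappa)$ and $y=10c_t/\kappa\le1$. Then $\theta_t/\rho\le M$. Since $z\ge9/10$, also $(1-z)L'/\rho\le y(1+|s|)$. Therefore
$$|L''-1|\le3M|s|+y.$$

The function $\omega$ increases with $|s|$ and satisfies $\omega(\lambda s)\le\lambda^2\omega(s)$ for $\lambda\ge1$. Since $1+M|s|\le(1+|s|)^2$, we also have $\omega(Ms)\le(8/\kappa)\omega(s)$. It follows that
$$\omega(L''-1)\le4\omega(3Ms)+4\omega(y)\le(288/\kappa)\,\omega(s)+4y.$$
The mean of the right side is at most $328c_t/\kappa$. ∎

Now fix $\kappa=10^{-4}$ and $\beta=\kappa/10$.

*To prove:* There is an absolute constant $A'$ with the following property. If two strategies have publicly known budgets of total $c$, then both users can obtain the same sample from $fgQ$ with at most $A'(c+\beta)$ bits in expectation.

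*Proof:* Use induction on the least $j\ge0$ for which $(400/\kappa)^j\min_tc_t>\beta$.

Scan the slots in order, and start a new group whenever the next slot would bring the total budget of the current group above $\beta$. Any two consecutive groups have total above $\beta$, so there are at most $2c/\beta+1$ groups. They are sampled in order, each conditionally on the outputs already obtained.

A group whose total $c^*$ exceeds $\beta$ is a single slot. By (3), it takes $O(1+c^*)$ bits. When $j=0$, all groups are of this kind.

For a group with $c^*\le\beta$, let $f$ and $g$ denote the likelihoods within the group. Each user applies (12) to its own strategy, and
$$fg=(1-\kappa)\,fg'+\kappa(1-\kappa)\,f'g''+\kappa^2f''g''.$$
The common randomness selects one of the three terms with the displayed probabilities.

1. For $fg'$, User 1 sends independent samples from $fQ$ by the sampling lemma. User 2 accepts each with probability $\kappa g'/3$ and reports its decision with one bit. They stop at the first acceptance. Since $fg'Q$ is a probability distribution, each trial succeeds with probability exactly $\kappa/3$, and the accepted sample has law $fg'Q$. By Wald's identity, this takes $O(1)$ bits in expectation.
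2. For $f'g''$, the users exchange roles. The total budget of $g''$ is at most $40$, so this also takes $O(1)$ bits.
3. For $f''g''$, the budgets are multiplied by $400/\kappa$, so the induction hypothesis applies. This takes at most $A'(400c^*/\kappa+\beta)$ bits.

Let $\alpha$ be an absolute constant which covers the $O(\cdot)$ terms; it does not depend on $A'$. The expected total is at most
$$(2c/\beta+1)(\alpha+\kappa^2A'\beta)+\alpha c+400\kappa A'c .$$
For $A'=4\alpha/\beta$, this is at most $A'(c+\beta)$. ∎

Taking $c=2B$ proves Theorem 2.

### B. The factor two

The idea is a randomized binary tournament. User 1 proposes two output sequences, at twice the price of one. User 2 chooses between them so that the winner has exactly the required law, and this choice also costs about twice its capacity.

Let $\mathcal C_2$ have crossover probability $(1-\epsilon)/2$, and put $\eta=1/(100\sqrt m)$. If $\epsilon^2>\eta$, then $n_2=O(B/\eta)$ by (2), and Theorem 3 follows from (4).

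Otherwise, choose a power of two $r$ with $\eta/2<r\epsilon^2\le\eta$. Add at most $r$ dummy uses of $\mathcal C_2$, which increases $B$ by $O(\eta)$. Then cut the schedule into $O(B/\eta)$ consecutive groups, each containing exactly $r$ uses of $\mathcal C_2$.

Consider one group of one run, given the earlier outputs. Let $f$ be the likelihood of User 1 in this group. Let $g_i$ now denote the product of the first $i$ densities of User 2. Under $fQ$, the outputs of $\mathcal C_2$ are uniform given the past. So $g_i=\prod_{j\le i}(1+\epsilon\zeta_j)$, with independent uniform signs $\zeta_j$. For $i\le r$,
$$E(g_i-1)^4=(1+6\epsilon^2+\epsilon^4)^i-4(1+3\epsilon^2)^i+6(1+\epsilon^2)^i-3=O(i^2\epsilon^4).$$
By independence, for $0\le i'<i\le r$,
$$E(g_i-g_{i'})^4=O\bigl((i-i')^2\epsilon^4\bigr).\tag{13}$$

We need a stopping time that keeps $g_i$ close to $1$ and has a short description. It is obtained by dyadic chaining. The *level* of $i\in\{0,\dots,r-1\}$ is the least $j\geq 0$ for which $i$ is a multiple of $r2^{-j}$. Put $\delta_j=(1-2^{-j/8})/4$. Let $\sigma$ be the first $i<r$ for which $|g_i-1|>\delta_{\mathrm{level}(i)}$, and let $\sigma=r$ if there is none. Since $\epsilon\le1/10$, we always have $|g_\sigma-1|\le1/2$.

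*To prove:* Under $fQ$, for every $j\ge1$,
$$P(\sigma<r\text{ and }\sigma\text{ has level }j)=O(\eta^22^{-j/2}).\tag{14}$$

*Proof:* Suppose that $\sigma=i$ has level $j$. The earlier time $i'=i-r2^{-j}$ has a smaller level, so $|g_{i'}-1|\le\delta_{j-1}$. Hence $|g_i-g_{i'}|\ge\delta_j-\delta_{j-1}$, which is a constant multiple of $2^{-j/8}$. By (13) and Markov's inequality, this has probability $O(\eta^22^{-3j/2})$. Fewer than $2^j$ times have level $j$. ∎

The group is simulated as follows.

1. User 1 sends two independent samples $v^{(1)},v^{(2)}$ from $fQ$.
2. User 2 computes $T=g_\sigma(v^{(1)})-g_\sigma(v^{(2)})\in[-1,1]$, using each sample's own stopping time. It chooses $v^{(1)}$ with probability $(1+T)/2$, and $v^{(2)}$ otherwise. It sends its choice and the stopping time of the chosen sample.
3. If that time is $r$, the users keep the whole sample. Otherwise they keep it up to and including the $\sigma$-th use of $\mathcal C_2$, and simulate the rest of the group by Theorem 2.

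By symmetry and optional stopping, the chosen sample has density
$$1+g_\sigma-E_{fQ}\,g_\sigma=g_\sigma$$
with respect to $fQ$. Summing over the discarded continuations shows that each retained prefix has the probability it has under the code. The simulation is therefore exact.

It remains to count bits. Let $B_1^*$ and $B_2^*=rC_2$ be the parts of the group's cost due to the two channels. The divergence in Step 1 is
$$2D(fQ\|Q)\le2B_1^*.$$

In Step 2, the reference distribution is the product of a uniform choice and a distribution $\nu$ for the time. The distribution $\nu$ gives mass $\eta^24^{-j}$ to each time of level $j\ge1$, and the remaining mass, at least $1-\eta^2$, to $r$. By (2), (13) and optional stopping, the choice contributes expected divergence
$$E\psi(T)\le\frac{\operatorname{Var}(g_\sigma)+O(\eta^2)}{\ln2}\le\frac{(1+\epsilon^2)^r-1+O(\eta^2)}{\ln2}\le2B_2^*+O(\eta^2).$$

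Since $g_\sigma\le3/2$, (14) also holds for the chosen sample. The time therefore contributes
$$E\log(1/\nu(\sigma))=O(\eta^2\log(1/\eta)).$$
For the same reason, Step 3 takes $O(\eta^2(B_1^*+B_2^*+1))$ bits in expectation.

For each group, carry out Step 1 for all $m$ runs with one application of (3), and likewise Step 2. Carry out Step 3 separately for the runs that need it. Summing over the $O(B/\eta)$ groups, the expected number of bits is at most
$$\bigl(2+O(\eta\log(1/\eta))\bigr)mB+O\bigl(B\eta^{-1}\log(1/\eta)\bigr).$$
With $\eta=1/(100\sqrt m)$, this proves Theorem 3.

## VI. Recapitulation and research directions

Recapitulation: For arbitrary sources and block distortion measures, two independent DMCs with feedback can be worth more noiseless bits than their capacity, though never by more than an absolute constant factor. For BSCs of small capacity $C$, the worst-case factor is at least $2-o(1)$ for a single block. It is $2+o(1)$ when $1\ll m\ll1/C$ blocks are coded together, and the loss disappears when $m\gg1/C$.

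Research directions: The exact value of $\Gamma_1$ is not determined here, even for very noisy BSCs. It also remains to decide whether a factor of two can occur without feedback, and whether a loss can occur for a non-i.i.d. source on a fixed finite alphabet with an additive distortion measure.
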